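\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\newcommand{\bvec}[1]{\boldsymbol{#1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\opnorm}[2]{\left\|#1\right\|_{#2}}
\newcommand{\norm}[1]{\left\|#1\right\|_{2}}
\newcommand{\abs}[1]{\left|#1\right|}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Null Space Constant Bound for Generalized $J$-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Mukhopadhyay bounded the null space constant (NSC) of a general sparsity promoting function in terms of its scale function and the restricted isometry constant (RIC) of the measurement matrix. We give a short, self-contained proof of this theorem, including its strict inequality. The matrix enters only through one estimate, which does not involve the sparsity promoting function: the tail of a null space vector has a large $l_1$ norm even after its entries are capped at a suitable level. The theorem then follows from concavity. The argument needs no partition into blocks, no reverse inequality for generalized means and no analysis of extreme points. It also gives a strictly smaller bound that is free of auxiliary parameters.
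\end{abstract}
\begin{keyword}
Nonconvex minimization \sep Sparsity promoting function \sep Null space property (NSP) \sep Restricted isometry property (RIP)
\end{keyword}
\end{frontmatter}

\section{Introduction}
\subsection{Overview}
The basic task of compressed sensing~\cite{ct} is to reconstruct a vector $\bvec{x}\in\real^N$ with at most $K$ nonzero entries from $\bvec{y}=\bvec{\Phi x}$, where $\bvec{\Phi}\in\real^{M\times N}$ and $M<N$. Since a direct search for the sparsest solution is intractable in general, one often solves the \emph{$J$-minimization} problem
\begin{equation}
P_f:\quad \min_{\bvec{x}\in\real^N} J(\bvec{x})=\sum_{i=1}^N f(x_i),\quad \text{s.t. }\bvec{y}=\bvec{\Phi x},
\end{equation}
where $f$ is an increasing concave function of $\abs{x}$. Common choices are $\abs{x}^p$, $\ln(1+\abs{x}^p)$ and $1-e^{-\abs{x}^p}$, with $0<p\le1$. The success of $P_f$ is governed by the null space constant ($J$-NSC), whereas what is usually known about $\bvec{\Phi}$ is a restricted isometry constant (RIC). It is therefore useful to bound the former by the latter.

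\subsection{Relevant literature on $J$-minimization, NSP and RIP}
Gribonval and Nielsen~\cite{gn} showed that a $J$-NSC below one guarantees exact recovery, and that the $J$-NSC never exceeds the NSC of the $l_1$ norm. Sharp RIC thresholds for $l_1$ minimization were found by Cai and Zhang~\cite{cz14}. For $f(x)=\abs{x}^p$, Yang \emph{et al.}~\cite{yang} bounded the NSC explicitly in terms of the RIC, $K$ and $p$.

Mukhopadhyay~\cite[Theorem 3.2]{muk} extended the last result to all sparsity promoting functions by introducing the \emph{scale function} of $f$. The proof in~\cite{muk}, which is the only one known to us, rests on a two-sided comparison between the $l_q$ mean and the generalized $f$-mean of a vector~\cite[Lemma 3.1]{muk}. One side is obtained from KKT conditions. The other is obtained by enclosing a nonconvex set in a polytope, which in turn requires classifying the extreme points of a second polyhedron. The comparison is then applied block by block to a null space vector and combined with two estimates imported from~\cite{yang}. This suggests two questions:
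\begin{enumerate}
\item Does the theorem follow directly from the definition of the RIC and the concavity of $f$?
\item Are the two auxiliary parameters that the comparison of means leaves in the bound necessary?
\end{enumerate}

\subsection{Contribution and Organization}
We give such a direct proof, and it removes the auxiliary parameters. The idea is to compare $f$ with the capped function $\min\{\abs{x},t\}$ at one level $t$, chosen proportional to the mean of the $K$ largest magnitudes of the null space vector.

The ingredients have precedents. Comparing concave functions with capped ones is a familiar device; see Zhang and Zhang~\cite{zz} and Foucart~\cite{fou}. Moving the large entries of the tail into the head, and controlling the rest through its $l_1$ and $l_\infty$ norms, is the method of Cai and Zhang~\cite{cz13,cz14}. Our inequality~\eqref{eq:weights} is a dual form of their polytope lemma. The passage from $n$ to $n+1$ indices in the proof of~\eqref{eq:top} is a case of the square root lifting used by Cai, Wang and Xu~\cite{cwx}. Our contribution is to combine these into Lemma~\ref{lem:cap} and to observe that this lemma implies the whole theorem. No cited result is assumed in the proofs.

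Section~\ref{sec:prelim} contains the definitions and two elementary lemmas. Section~\ref{sec:main} states the key lemma and the theorem, which are proved in the Appendix. Section~\ref{sec:recovery} records the resulting recovery condition, and Section~\ref{sec:example} compares the bound with the true NSC on an example.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notations}
We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. For $S\subset[N]$, the vector $\bvec{x}_S\in\real^N$ agrees with $\bvec{x}$ on $S$ and vanishes on the complement $S^C$. The matrix $\bvec{\Phi}$ has columns $\bvec{\phi}_i$ and null space $\mathcal{N}(\bvec{\Phi})$.

\subsection{Definitions}
The setting is that of~\cite{muk}.
\begin{define}
A \emph{sparsity promoting function} is an even function $f:\real\to\real$ with $f(0)=0$ that is continuous at $0$, strictly increasing on $[0,\infty)$, and differentiable and concave on $(0,\infty)$.
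\end{define}
By continuity, such an $f$ is concave on $[0,\infty)$. Differentiability will not be used.
\begin{define}
The \emph{$J$-NSC} $\gamma(J,\bvec{\Phi},K)$ is the least $\gamma\ge0$ for which $J(\bvec{z}_S)\le\gamma J(\bvec{z}_{S^C})$ holds whenever $\bvec{z}\in\mathcal{N}(\bvec{\Phi})$ and $\abs{S}\le K$.
\end{define}
\begin{define}
The \emph{RIC} $\delta_s$ is the least $\delta\ge0$ for which $\bigl|\norm{\bvec{\Phi x}}^2-\norm{\bvec{x}}^2\bigr|\le\delta\norm{\bvec{x}}^2$ holds whenever $\bvec{x}$ has at most $s$ nonzero entries.
\end{define}
Throughout the paper we fix integers $1\le K\le K_0$, assume $\delta:=\delta_{2K_0}<1$, and put
\begin{equation}
\label{eq:zeta}
L=2K_0-K,\qquad L'=L+1,\qquad \zeta=\frac{L'}{\sqrt{KL}}\,\frac{\delta}{1-\delta}.
\end{equation}
Since $M<N$, the columns of $\bvec{\Phi}$ are not orthonormal, so $\delta>0$ and $\zeta>0$. This is our only use of $M<N$.

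\subsection{A useful lemma}
The following is the standard restricted orthogonality estimate~\cite{ct,can}.
\begin{lem}
\label{lem:ro}
If $T,B\subset[N]$ are disjoint and $\abs{T}+\abs{B}\le2K_0$, then for every $\bvec{z}\in\real^N$,
\[
\sum_{i\in B}\bigl|\bvec{\phi}_i^\top\bvec{\Phi z}_T\bigr|\le\delta\sqrt{\abs{B}}\,\norm{\bvec{z}_T}.
\]
\end{lem}
\begin{proof}
We may assume $\norm{\bvec{z}_T}=1$ and $B\ne\emptyset$. Any unit vector $\bvec{u}$ supported on $B$ satisfies
\[
4(\bvec{\Phi u})^\top\bvec{\Phi z}_T=\norm{\bvec{\Phi}(\bvec{z}_T+\bvec{u})}^2-\norm{\bvec{\Phi}(\bvec{z}_T-\bvec{u})}^2\le2(1+\delta)-2(1-\delta)=4\delta.
\]
For $i\in B$, take $u_i=\pm\abs{B}^{-1/2}$ with the sign of $\bvec{\phi}_i^\top\bvec{\Phi z}_T$.
\end{proof}

\subsection{The scale function}
\begin{define}[\cite{muk}]
The \emph{scale function} of $f$ is $g(w)=\sup_{y>0}f(wy)/f(y)$, $w\ge0$.
\end{define}
\begin{lem}
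\label{lem:scale}
Every sparsity promoting function $f$ has the following properties:
\begin{enumerate}
\item $f(x)\ge\frac{f(t)}{t}(\abs{x}\wedge t)$ for all $x\in\real$ and $t>0$.
\item $w\wedge1\le g(w)\le w\vee1$ for all $w>0$.
\item $g$ is strictly increasing on $[1,\infty)$.
\end{enumerate}
\end{lem}
Part 2 also appears in~\cite{muk}. Part 3 is needed only to make the final inequality strict.
\begin{proof}
Part 1 follows from concavity and $f(0)=0$ when $\abs{x}\le t$, and from monotonicity otherwise. Part 2 is part 1 with $(x,t)=(wy,y)$ and with $(x,t)=(y,wy)$.

For part 3, let $1\le u<w$ and write $1/u=\theta/w+1-\theta$ with $0\le\theta<1$. Concavity gives $f(x/u)\ge\theta f(x/w)+(1-\theta)f(x)$. Dividing by $f(x)$ and taking the infimum over $x>0$, we get $1/g(u)\ge\theta/g(w)+1-\theta$. This exceeds $1/g(w)$, because $g(w)\ge f(w)/f(1)>1$.
\end{proof}

\section{Upper bound on $J$-NSC}
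\label{sec:main}
Everything we need to know about $\bvec{\Phi}$ is contained in the next lemma.
\begin{lem}
\label{lem:cap}
Let $\bvec{z}\in\mathcal{N}(\bvec{\Phi})$, $\abs{S}=K$ and $0<t\le\opnorm{\bvec{z}_S}{1}/(K\zeta)$. Then
\begin{equation}
\label{eq:cap}
\sum_{i\notin S}\bigl(\abs{z_i}\wedge t\bigr)\ge L't.
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}
The hypothesis $\delta<1$ forces a nonzero null space vector to have at least $2K_0+1$ nonzero entries, and hence at least $L'$ outside $S$. This is~\eqref{eq:cap} for very small $t$. The lemma says how far $t$ can be raised if an entry below $t$ is counted as the fraction $\abs{z_i}/t$. Together with part 1 of Lemma~\ref{lem:scale}, it gives the main result.

\begin{thm}
\label{thm:main}
Let $1\le K\le K_0$ and $\delta_{2K_0}<1$, and let $L'$ and $\zeta$ be as in~\eqref{eq:zeta}. For every sparsity promoting function $f$ and every $w>\zeta$,
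\begin{equation}
\label{eq:main}
\gamma(J,\bvec{\Phi},K)\le\frac{K}{L'}\bigl(\zeta\wedge g(\zeta)\bigr)<\frac{K}{L'}\,g(w).
\end{equation}
In particular, for any $\alpha_f,\beta_f\ge0$ with $\alpha_f+\beta_f\ge1$,
\begin{equation}
\label{eq:original}
\gamma(J,\bvec{\Phi},K)<\gamma^*(J,\bvec{\Phi},K):=\frac{K}{L'}\,g(\zeta_f),
\end{equation}
where
\begin{equation}
\label{eq:zetaf}
\zeta_f=\frac{L'(\pi_f+\beta_f)C'_{2K_0}}{\sqrt{K}\sqrt{L'-1}},\qquad
C'_{2K_0}=\frac{\sqrt2+1}{2}\,\frac{\delta_{2K_0}}{1-\delta_{2K_0}},\qquad
\pi_f=\max\Bigl\{\alpha_f,\frac12+\frac1{2L'}\Bigr\}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}
Inequality~\eqref{eq:original} is Theorem 3.2 of~\cite{muk}. There the parameters $\alpha_f=\alpha_f(1,L')$ and $\beta_f=\beta_f(1,L')$ must satisfy $\alpha_f+\beta_f\ge1$ and further conditions involving $g$, so every choice allowed in~\cite{muk} is covered. For the usual functions, \eqref{eq:main} takes the following form.

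\begin{cor}
\label{cor:p}
If $0<p\le1$ and $f(x)/x^p$ is non-increasing on $(0,\infty)$, then
\begin{equation}
\gamma(J,\bvec{\Phi},K)\le\frac{K}{L'}\bigl(\zeta\wedge\zeta^p\bigr).
\end{equation}
\end{cor}
\begin{proof}
If $\zeta\le1$, then $\zeta\wedge\zeta^p=\zeta$. If $\zeta>1$, the hypothesis gives $g(\zeta)\le\zeta^p$. In both cases the claim follows from~\eqref{eq:main}.
\end{proof}
Two remarks are in order.

\textbf{1)} The hypothesis of Corollary~\ref{cor:p} says that the elasticity $xf'(x)/f(x)$ is at most $p$; the elasticity need not be monotonic. This holds for all the functions treated in~\cite{muk}, namely $\abs{x}^p$, $\ln(1+\abs{x}^p)$, $1-e^{-\abs{x}^p}$, and $\int\abs{x}^q\,d\nu(q)$ with $\nu$ a probability measure on $(0,p]$.

\textbf{2)} For $\ln(1+\abs{x}^p)$ and $1-e^{-\abs{x}^p}$ one has $g=1$ on $(0,1]$, so $\gamma^*\ge K/L'$ however small $\delta$ is. The first bound in~\eqref{eq:main} tends to zero with $\delta$ for every $f$.

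\section{Recovery condition on RIC, $p$, $K$}
\label{sec:recovery}
\begin{thm}
Let $f$ and $p$ be as in Corollary~\ref{cor:p}. Every $K$-sparse vector $\bvec{x}$ is the unique solution of $P_f$ with $\bvec{y}=\bvec{\Phi x}$, provided that
\begin{equation}
\label{eq:recovery}
\delta_{2K_0}<\left[1+\frac{L'}{\sqrt{KL}}\left(\frac{K}{L'}\right)^{1/p}\right]^{-1}.
\end{equation}
\end{thm}
\begin{proof}
Condition~\eqref{eq:recovery} is equivalent to $\zeta^p<L'/K$, so $\gamma(J,\bvec{\Phi},K)<1$. We conclude as in~\cite{gn}. Let $S$ be the support of $\bvec{x}$ and let $\bvec{0}\ne\bvec{z}\in\mathcal{N}(\bvec{\Phi})$. Then $\bvec{z}_{S^C}\ne\bvec{0}$, and the subadditivity of $f$ gives $J(\bvec{x}+\bvec{z})\ge J(\bvec{x})-J(\bvec{z}_S)+J(\bvec{z}_{S^C})>J(\bvec{x})$.
\end{proof}
As $p\downarrow0$, the right side of~\eqref{eq:recovery} tends to $1$. The condition is not optimal for every $p$: for $p=1$ and $K=K_0$ it reads $\delta_{2K}<1/2$, while $\delta_{2K}<1/\sqrt2$ suffices by~\cite{cz14}.

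\section{Comparison of the bound with the true NSC}
\label{sec:example}
Let $K_0=K$ and $N\ge3K+1$, let $\bvec{1}$ be the all-ones vector, and choose $\bvec{\Phi}\in\real^{(N-1)\times N}$ with
\[
\bvec{\Phi}^\top\bvec{\Phi}=\frac{N\bvec{I}-\bvec{1}\bvec{1}^\top}{N-K}.
\]
The principal submatrices of order $2K$ have eigenvalues $1\pm K/(N-K)$. Hence $\delta=K/(N-K)$ and $\zeta=(K+1)/(N-2K)\le1$. The null space is spanned by $\bvec{1}$, so for every $f$,
\[
\gamma(J,\bvec{\Phi},K)=\frac{K}{N-K},\qquad \frac{K}{L'}\bigl(\zeta\wedge g(\zeta)\bigr)=\frac{K}{N-2K}.
\]
The ratio of these two quantities tends to $1$ as $N\to\infty$. Thus $\zeta$ cannot be replaced in~\eqref{eq:main} by $c\zeta$ for any constant $c<1$.

\section{Conclusion}
The NSC bound of~\cite{muk} reduces to a single capped $l_1$ estimate for null space vectors. The reduction shortens the proof and removes the factor $\frac{\sqrt2+1}{2}(\pi_f+\beta_f)$ from the argument of the scale function. For $K=K_0$ the resulting bound is asymptotically attained as $\delta\to0$. We have not determined the best bound for a given $f$ and a given $\delta$.

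\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\theHsection}{app.\Alph{section}}

\section{Proof of Lemma~\ref{lem:cap}}
\label{app:lemma}
Both sides of~\eqref{eq:cap} are continuous in $t$, so we may assume $K\zeta t<\opnorm{\bvec{z}_S}{1}$. Suppose that~\eqref{eq:cap} fails, and put
\[
T=S\cup\{i:\abs{z_i}\ge t\},\qquad n=2K_0-\abs{T}\le L.
\]
Each of the $L-n$ indices in $T\setminus S$ contributes $t$ to the sum in~\eqref{eq:cap}. Therefore $\opnorm{\bvec{z}_{T^C}}{1}<(n+1)t$, and in particular $n\ge0$.

Since $\bvec{z}\neq\bvec{0}$ and $\delta<1$, we have $N>2K_0$, so $T^C$ has at least $n+1$ elements. Label them $1,2,\dots$ so that the numbers $v_i=\abs{\bvec{\phi}_i^\top\bvec{\Phi z}_T}$ are non-increasing. Using $\bvec{\Phi z}_T=-\bvec{\Phi z}_{T^C}$, and $\abs{z_i}<t$ on $T^C$, we obtain
\begin{equation}
\label{eq:weights}
(1-\delta)\norm{\bvec{z}_T}^2\le\norm{\bvec{\Phi z}_T}^2\le\sum_{i\notin T}v_i\abs{z_i}
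\le v_{n+1}\opnorm{\bvec{z}_{T^C}}{1}+t\sum_{i=1}^{n}(v_i-v_{n+1})\le t\sum_{i=1}^{n+1}v_i.
\end{equation}
We claim that
\begin{equation}
\label{eq:top}
\sum_{i=1}^{n+1}v_i\le\frac{L+1}{\sqrt L}\,\delta\norm{\bvec{z}_T}.
\end{equation}
Note that $(x+1)/\sqrt{x}$ is increasing on $[1,\infty)$ and equals $2$ at $x=1$. If $n\ge1$, the claim follows from Lemma~\ref{lem:ro} with $B=\{1,\dots,n\}$, which gives
\[
\sum_{i=1}^{n+1}v_i\le\frac{n+1}{n}\sum_{i=1}^{n}v_i\le\frac{n+1}{\sqrt n}\,\delta\norm{\bvec{z}_T}.
\]
If $n=0$, apply Lemma~\ref{lem:ro} with $B=\{1\}$ separately to $S$ and $T\setminus S$, whose sizes $K$ and $L$ are less than $2K_0$. This gives $v_1\le\delta\norm{\bvec{z}_S}+\delta\norm{\bvec{z}_{T\setminus S}}\le2\delta\norm{\bvec{z}_T}$, and the claim follows again.

Combining~\eqref{eq:weights} with~\eqref{eq:top} and dividing by $\norm{\bvec{z}_T}>0$, we find
\[
\opnorm{\bvec{z}_S}{1}\le\sqrt K\norm{\bvec{z}_T}\le\sqrt K\,\frac{L'}{\sqrt L}\,\frac{\delta}{1-\delta}\,t=K\zeta t,
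\]
a contradiction.\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}
Let $\bvec{0}\ne\bvec{z}\in\mathcal{N}(\bvec{\Phi})$. Since $f$ increases with $\abs{x}$, it suffices to consider a set $S$ indexing the $K$ largest magnitudes of $\bvec{z}$. Put $a=\opnorm{\bvec{z}_S}{1}/K$ and $t=a/\zeta$. Jensen's inequality gives $J(\bvec{z}_S)\le Kf(a)$. Part 1 of Lemma~\ref{lem:scale}, Lemma~\ref{lem:cap} and the definition of $g$ give
\[
J(\bvec{z}_{S^C})\ge\frac{f(t)}{t}\sum_{i\notin S}\bigl(\abs{z_i}\wedge t\bigr)\ge L'f(t)\ge\frac{L'f(a)}{g(\zeta)}.
\]
Moreover, $\abs{z_i}\le a$ for $i\notin S$. As in the comparison with $l_1$ in~\cite{gn}, the same two lemmas therefore give
\[
J(\bvec{z}_{S^C})\ge\frac{f(a)}{a}\sum_{i\notin S}\abs{z_i}\ge\frac{f(a)}{a}\,L't=\frac{L'f(a)}{\zeta}.
\]
This proves the first inequality in~\eqref{eq:main}.

Now let $w>\zeta$. If $\zeta<1$, then $\zeta<w\wedge1\le g(w)$ by part 2 of Lemma~\ref{lem:scale}. If $\zeta\ge1$, then $g(\zeta)<g(w)$ by part 3. This proves the second inequality in~\eqref{eq:main}.

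Finally, $\pi_f+\beta_f\ge\alpha_f+\beta_f\ge1$, so $\zeta_f=\frac{\sqrt2+1}{2}(\pi_f+\beta_f)\,\zeta>\zeta$. Taking $w=\zeta_f$ yields~\eqref{eq:original}.\qed

\end{document}
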